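# Small fixed polytopes for the simplicial algorithm: well-conditioned log-space convex functions in fixed dimension, and a lower bound for a 3 × 3 eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kuno's modified simplicial algorithm for convex maximization solves all its linear programs over one fixed polytope and branches only on the nonlinear variables. We ask which convex functions on a cube of fixed dimension can be expressed, within an error $\varepsilon$, by the linear variables of a small polytope. For every strongly convex function with a Lipschitz gradient, we construct a polytope whose size is polynomial in $\log(1/\varepsilon)$, the condition number, and the size of branching programs computing the function. The size is therefore polylogarithmic in $1/\varepsilon$ for each such function that is computable in logarithmic space or is real-analytic. The curvature assumption cannot be dropped: the largest eigenvalue of a certain $3\times3$ matrix, affine in four variables, requires $\Omega(\varepsilon^{-1/4})$ constraints, and so does the $3\times3$ semidefinite cone. The construction also implies that, under the strong exponential time hypothesis, the exponent in the bound $O(\varepsilon^{-q/2})$ attainable over a fixed polytope is optimal for convex quadratic maximization with $q$ nonlinear variables.

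**Key words:** Global optimization, convex maximization, simplicial algorithm, extended formulation, polyhedral approximation.

## 1 Introduction

The simplicial algorithm of Horst [12] maximizes a convex function over a polytope by solving one linear program for each simplex of a partition. Kuno [18] proposed removing the simplex from the constraints of these programs. They then share a single feasible set, and each can be started from the solution of the last. He also used the decomposition principle [13], under which only the $q$ nonlinear variables are subject to branching. Additional linear variables are thus cheap, provided that the polytope is fixed before the search begins.

This raises the question of how much a fixed polytope can express. A nonlinear convex cost or constraint is usually handled by adding cutting planes during the search [13], which changes the feasible set. Supplying all the planes in advance takes on the order of $\varepsilon^{-q/2}$ constraints for an error $\varepsilon$. Can a few linear variables do the same work? The answer determines the scope of Kuno's approach. It also tells us whether problems with few nonlinear variables and a short list of linear constraints are any simpler than general smooth problems in $q$ variables.

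Ben-Tal and Nemirovski [2] showed that $O(\log(1/\varepsilon))$ constraints suffice for a disk. Their result extends to functions built from second-order cones, and there are related constructions based on reflections [17], for cyclic polytopes [3], and for the parabola [1]. All of them use the symmetry of a particular set. Scheiderer [23] showed that compact convex semialgebraic sets with Nash-smooth, positively curved boundary can be built from second-order cones. For functions given only by a program, less is known. Linear systems can simulate circuits at Boolean inputs [14, 25], and certain circuits yield a difference of two linear programming value functions [26]. Smooth functions on the plane can also be simulated by quadratic programs with many nonlinear variables [8].

On the negative side, semidefinite cones have no small polyhedral approximations when the order of the matrices grows [4, 7]. The $3\times3$ cone has no exact second-order cone representation [6], but this does not exclude good approximations. In fixed dimension, the strong lower bounds known to us rest on counting or genericity [9, 19], and do not apply to an explicit set with simple rational data.

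In this paper, we show that neither symmetry nor an algebraic description is needed. For fixed $q$, a well-conditioned convex function has a representation of polylogarithmic size whenever its values can be computed in logarithmic space. We also show that an explicit convex function of four variables has no such representation. Section 2 states the problem and the assumptions. Section 3 gives the construction (Theorem 3.6). Section 4 proves the lower bound (Theorem 4.3) and shows that a power of the condition number is unavoidable for $q=4$. Section 5 draws the consequences for the simplicial algorithm, and Section 6 lists what remains open.

## 2 Convex maximization over a fixed polytope

Throughout, $q$ is fixed, $C=[0,1]^q$, and $\|\cdot\|$ is the Euclidean norm. The degrees of all polynomial bounds may depend on $q$. Let $f$ be convex on $\mathbb R^q$, and consider

$$\left|\begin{array}{ll}\text{maximize}& f(\mathbf x)-\mathbf{dy}\\ \text{subject to}& \mathbf{Ax}+\mathbf{By}\le\mathbf b.\end{array}\right.\tag{1}$$

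Denote the feasible set by $D$, and assume that its projection on the $\mathbf x$-space is $C$. Given a $q$-simplex $S$, let $g$ be the affine function equal to $f$ at the vertices of $S$. The bounding problem of [18] is

$$\mathrm P'(S)\ \left|\begin{array}{ll}\text{maximize}& g(\mathbf x)-\mathbf{dy}\\ \text{subject to}& (\mathbf x,\mathbf y)\in D.\end{array}\right.$$

In both problems, the linear variables matter only through the convex function

$$\psi(\mathbf x)=\min\{\mathbf{dy}\mid(\mathbf x,\mathbf y)\in D\}.$$

We call $(D,\mathbf d)$ an *$\varepsilon$-representation* of $\varphi:C\to\mathbb R$ if $|\psi-\varphi|\le\varepsilon$ on $C$. Its *size* is the number of inequalities defining $D$. An $\varepsilon$-optimal solution of (1) then maximizes $f-\varphi$ on $C$ to within $3\varepsilon$. Similarly, the constraint $\mathbf{dy}\le\varepsilon$ describes a set between $\{\varphi\le0\}$ and $\{\varphi\le2\varepsilon\}$.

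### Assumptions on the function

Our first assumption is that $\varphi$ is differentiable and that, for an integer $\kappa\ge1$,

$$\|\nabla\varphi(\mathbf x)-\nabla\varphi(\mathbf x')\|\le\|\mathbf x-\mathbf x'\|\quad(\mathbf x,\mathbf x'\in C),\qquad \varphi-\frac{\|\cdot\|^2}{2\kappa}\ \text{ is convex}.\tag{2}$$

Every strongly convex function with a Lipschitz gradient satisfies (2) after scaling, with $\kappa$ a bound on its condition number.

The second assumption concerns computation. A *branching program* is an acyclic directed graph with a start node and two sinks, labeled 0 and 1. Each node other than the sinks reads one input bit and has two outgoing arcs, labeled 0 and 1. An input determines a path from the start node, and the output is the label of the sink reached. The size of the program is its number of nodes.

Let $G_k=\{0,1,\dots,2^k\}^q$. An *$m$-table* for $\varphi$ is a family of branching programs which, given the bits of $\mathbf z\in G_m$, output the sign and digits of a binary fixed-point number $\tilde\varphi(2^{-m}\mathbf z)$ such that

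$$|\tilde\varphi(2^{-m}\mathbf z)-\varphi(2^{-m}\mathbf z)|\le4^{-m}.\tag{3}$$

The size of the table is the total size of its programs. We call $\varphi$ *log-space computable* if one machine computes such numbers for all $m$ with $O(\log m)$ workspace.

We use three standard facts.

- A log-space computation can be converted in polynomial time into branching programs of polynomial size.
- Substituting programs for the input bits of another program at most multiplies the sizes.
- Iterated sums, iterated products, comparisons and quotients of binary integers are computable in logarithmic space [11].

## 3 Construction of the polytope

Assume that $\varphi$ satisfies (2), and that an $m$-table of size $s$ is given, where $m\ge1$. Every feasible point of our polytope will describe a random point of $C$ with mean $\mathbf x$. Up to rounding, the linear cost will equal the expected value of $\varphi$, with an error that is a small multiple of the variance. Strong convexity will absorb this error.

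### Decomposition by repeated rounding

For $1\le k\le m$ and $\mathbf z\in G_k$, let

$$\Sigma(\mathbf z)=\{\boldsymbol\delta\in\{-1,0,1\}^q\mid\boldsymbol\delta\equiv\mathbf z \pmod 2\}.$$

The vectors in $\Sigma(\mathbf z)$ average to zero, and $(\mathbf z-\boldsymbol\delta)/2\in G_{k-1}$ for each of them. Choosing one uniformly therefore rounds $2^{-k}\mathbf z$ to the next coarser grid without bias. The expected increase in $\varphi$ is

$$\gamma_k(\mathbf z)=\frac1{|\Sigma(\mathbf z)|}\sum_{\boldsymbol\delta\in\Sigma(\mathbf z)}\varphi\big(2^{-k}(\mathbf z-\boldsymbol\delta)\big)-\varphi(2^{-k}\mathbf z).$$

Up to sign, this is a hierarchical surplus, as used in multilevel interpolation [5]. By (2), we have $0\le\gamma_k\le q4^{-k}/2$.

Define $\tilde\gamma_k$ by using $\tilde\varphi$ in this formula and truncating the result to $[0,q4^{-k}/2]$. Then

$$|\tilde\gamma_k-\gamma_k|\le2\cdot4^{-m},\qquad \tilde\gamma_k=\sum_{\nu\in I_k}2^{-\nu}\beta_{k\nu},\qquad\sum_{\nu\in I_k}2^{-\nu}\le q4^{-k},\tag{4}$$

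where the $\beta_{k\nu}:G_k\to\{0,1\}$ are its binary digits of weight at most $q4^{-k}/2$. By the facts in Section 2, branching programs for all these digits can be constructed in time polynomial in $m$ and $s$. Let $T\ge1$ bound their sizes, and let $N$ be the least power of two such that

$$N\ge128\sqrt q\,m\kappa+15\sqrt{qTm\kappa}.\tag{5}$$

### A network of classes

Let $\operatorname{ord}z$ be the exponent of the largest power of two dividing $z$, with $\operatorname{ord}0=\infty$. Two points $\mathbf z,\mathbf z'\in G_k$ belong to the same *class of level $k$* if

$$z_i\equiv z_i'\pmod N\quad\text{and}\quad\operatorname{ord}z_i=\operatorname{ord}z_i',\qquad i=1,\dots,q.$$

Each class contains a point whose coordinates are either less than $N$ or powers of two. Hence there are at most $(N+k+1)^q$ classes of level $k$, and they are easy to list. The classes of level 0 are singletons. The set $\Sigma(\mathbf z)$ is the same throughout a class $R$, and we write it as $\Sigma(R)$.

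For $0\le l\le k$, the *bit of $\mathbf z\in G_k$ with index $j=(i,l)$* is the coefficient of $2^{k-l}$ in $z_i$. We denote it by $\operatorname{bit}_j(\mathbf z)$.

**Lemma 3.1** *Let $R$ be a class of level $k-1$, and let $\boldsymbol\delta\in\{-1,0,1\}^q$. If $2\mathbf z+\boldsymbol\delta\in G_k$ for one $\mathbf z\in R$, then this holds for all $\mathbf z\in R$, and all these points lie in one class. Moreover, each bit of $2\mathbf z+\boldsymbol\delta$ is either constant on $R$, or equal throughout $R$ to the bit of $\mathbf z$ with the same index.*

*Proof.* The number $2z_i+\delta_i$ is out of range exactly when $(z_i,\delta_i)$ is $(0,-1)$ or $(2^{k-1},1)$. Both values of $z_i$ are recognized from $\operatorname{ord}z_i$. The residue of $2z_i+\delta_i$ is determined by that of $z_i$. Its order is $0$ if $\delta_i\ne0$, and $1+\operatorname{ord}z_i$ otherwise.

If $\delta_i\ge0$, the binary expansion of $2z_i+\delta_i$ is that of $z_i$ followed by $\delta_i$. If $\delta_i=-1$, the final block $10\cdots0$ of $z_i$ becomes $01\cdots1$, and a 1 is appended. The length of this block is determined by $\operatorname{ord}z_i$. $\square$

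For each pair $(R,\boldsymbol\delta)$ as in the lemma, draw an arc $a$ with label $\boldsymbol\delta$ from $R$ to the class of $2\mathbf z+\boldsymbol\delta$. A bit that is not constant is said to be *copied* by $a$. Let $\mathrm{in}(R)$ and $\mathrm{out}(R)$ be the sets of arcs entering and leaving $R$. The labels occurring in $\mathrm{in}(R)$ are exactly the elements of $\Sigma(R)$.

### The linear system

The polytope $D$ is defined by four groups of constraints. The vector $\mathbf y$ collects all variables other than $\mathbf x$, and all of them are nonnegative. Equations involving $\mathrm{in}(R)$ are omitted at level 0, and those involving $\mathrm{out}(R)$ at level $m$.

(a) *Unit flow.* There are variables $p_R$ for the classes and $p_a$ for the arcs, with

$$\sum_{\mathbf z\in G_0}p_{\{\mathbf z\}}=1,\qquad\sum_{\mathbf z\in G_0}p_{\{\mathbf z\}}\mathbf z=\mathbf x,\qquad p_R=\sum_{a\in\mathrm{in}(R)}p_a,\qquad p_R=\sum_{a\in\mathrm{out}(R)}p_a.$$

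(b) *Unbiased rounding.* For each class $R$ of positive level, the total flow entering $R$ on arcs with label $\boldsymbol\delta$ is the same for all $\boldsymbol\delta\in\Sigma(R)$.

(c) *Transport of bits.* For each class $R$, each bit index $j$ of its level, and each $a\in\mathrm{out}(R)$, there are variables $w_{Rj}$ and $w_{aj}\le p_a$. At level 0, we require $w_{\{\mathbf z\}j}=p_{\{\mathbf z\}}\operatorname{bit}_j(\mathbf z)$. In addition,

$$w_{Rj}=\sum_{a\in\mathrm{out}(R)}w_{aj},\qquad w_{Rj}=\sum_{a\in\mathrm{in}(R)}w'_{aj}.$$

Here $w'_{aj}$ stands for $w_{aj}$ if $a$ copies bit $j$, and for $p_a$ times the constant value of that bit otherwise.

(d) *Evaluation.* For each class $R$ of level $k\ge1$ and each $\nu\in I_k$, take a separate copy of the program for $\beta_{k\nu}$. Send a flow of value $p_R$ through it, from the start node to the sinks. At a node reading bit $j$, the arc labeled 1 has capacity $w_{Rj}$, and the arc labeled 0 has capacity $p_R-w_{Rj}$. Let $t_{R\nu}$ be the flow reaching sink 1.

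All variables lie in $[0,1]$, and all coefficients of the constraints are $0$ or $\pm1$. The cost is

$$\mathbf{dy}=\sum_{\mathbf z\in G_0}\tilde\varphi(\mathbf z)\,p_{\{\mathbf z\}}-\sum_{k=1}^m\Lambda_k,\qquad\Lambda_k=\sum_{R\text{ of level }k}\ \sum_{\nu\in I_k}2^{-\nu}t_{R\nu}.\tag{6}$$

Let $\varepsilon_m=(2m+q+1)4^{-m}$.

**Lemma 3.2** *For every $\mathbf x\in C$, there exists $\mathbf y$ such that $(\mathbf x,\mathbf y)\in D$ and $\mathbf{dy}\le\varphi(\mathbf x)+\varepsilon_m$.*

*Proof.* Round each coordinate of $2^m\mathbf x$ randomly and without bias to a neighboring integer, obtaining $Z_m\in G_m$. For $k=m,\dots,1$, choose $\boldsymbol\delta_k$ uniformly from $\Sigma(Z_k)$, and let $Z_{k-1}=(Z_k-\boldsymbol\delta_k)/2$. This defines a random path in the network, and $\mathbb EZ_0=\mathbf x$.

Let $p_R$ and $p_a$ be the probabilities that the path uses $R$ and $a$. For $R$ of level $k$ and $a\in\mathrm{out}(R)$, let $w_{Rj}$ and $w_{aj}$ be the probabilities of the same events together with $\operatorname{bit}_j(Z_k)=1$. Give each arc in (d) the probability that $Z_k\in R$ and that the computation on $Z_k$ uses this arc. Then (a) – (d) hold, and $\Lambda_k=\mathbb E\tilde\gamma_k(Z_k)$.

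Since $\mathbb E\gamma_k(Z_k)=\mathbb E\varphi(2^{1-k}Z_{k-1})-\mathbb E\varphi(2^{-k}Z_k)$, it follows from (3), (4) and (6) that

$$\mathbf{dy}\le\mathbb E\varphi(2^{-m}Z_m)+(2m+1)4^{-m}.$$

By (2), the expectation is at most $\varphi(\mathbf x)+q4^{-m}/8$. $\square$

### Estimates for an arbitrary feasible point

Now fix any $(\mathbf x,\mathbf y)\in D$. Decomposing the unit flow (a) into paths gives a random path which uses each arc $a$ with probability $p_a$. Let $R_0=\{Z_0\},R_1,\dots,R_m$ be its classes and $\boldsymbol\delta_1,\dots,\boldsymbol\delta_m$ its labels. Put

$$Z_k=2Z_{k-1}+\boldsymbol\delta_k,\qquad X_k=2^{-k}Z_k.$$

By Lemma 3.1, we have $Z_k\in R_k$, and hence $X_k\in C$. By (b), the label $\boldsymbol\delta_k$ is uniform on $\Sigma(R_k)$ conditionally on $R_k$. In particular, $\mathbb E\boldsymbol\delta_k=\mathbf 0$ and $\mathbb EX_m=\mathbf x$. Let

$$\sigma^2=\mathbb E\|X_m-\mathbf x\|^2.$$

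Two things can go wrong. The label $\boldsymbol\delta_k$ need not be uniform conditionally on $Z_k$, and the flows in (d) need not follow the computation on $Z_k$. We control both by showing that $R_k$ usually determines $Z_k$. In each class $R$ of level $k$, choose a point $\hat{\mathbf z}(R)$ nearest to $2^k\mathbf x$, and let

$$\Delta_k=2^{-k}\|Z_k-\hat{\mathbf z}(R_k)\|.$$

**Lemma 3.3** *For $0\le k\le m$,*

$$\mathbb P(\Delta_k>0)\le\frac{16\cdot4^k\sigma^2}{N^2},\qquad\mathbb E\Delta_k\le\frac{16\cdot2^k\sigma^2}{N}.$$

*Proof.* Suppose $\Delta_k>0$. Points of one class are congruent modulo $N$, so $\Delta_k\ge N2^{-k}$. Also, $\|X_k-X_m\|\le\sqrt q\,2^{-k}$. From the choice of $\hat{\mathbf z}$ and $N\ge4\sqrt q$, we obtain

$$\Delta_k\le2\|X_k-\mathbf x\|\le2\|X_m-\mathbf x\|+2\sqrt q\,2^{-k}\le2\|X_m-\mathbf x\|+\Delta_k/2.$$

Thus $\Delta_k\le4\|X_m-\mathbf x\|$ in all cases, and $\mathbb E\Delta_k^2\le16\sigma^2$. Both claims follow because $\Delta_k$ is either zero or at least $N2^{-k}$. $\square$

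**Lemma 3.4** *For $1\le k\le m$,*

$$\big|\mathbb E\varphi(X_{k-1})-\mathbb E\varphi(X_k)-\mathbb E\gamma_k(Z_k)\big|\le\frac{32\sqrt q\,\sigma^2}{N}.$$

*Proof.* For $\mathbf z\in G_k$ and $\boldsymbol\delta\in\Sigma(\mathbf z)$, let

$$H(\mathbf z,\boldsymbol\delta)=\big[\varphi(2^{-k}(\mathbf z-\boldsymbol\delta))-\varphi(2^{-k}\mathbf z)\big]-\gamma_k(\mathbf z).$$

The quantity to be bounded is $|\mathbb EH(Z_k,\boldsymbol\delta_k)|$. The average of $H(\mathbf z,\cdot)$ over $\Sigma(\mathbf z)$ is zero, so conditioning on $R_k$ gives $\mathbb EH(\hat{\mathbf z}(R_k),\boldsymbol\delta_k)=0$.

The bracket is an integral of $\nabla\varphi$ along a segment in $C$ of length at most $\sqrt q\,2^{-k}$. Replacing $Z_k$ with $\hat{\mathbf z}(R_k)$ translates this segment by a distance $\Delta_k$. By (2), the bracket changes by at most $\sqrt q\,2^{-k}\Delta_k$. The same holds for $\gamma_k$, which is an average of such brackets. Hence

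$$|\mathbb EH(Z_k,\boldsymbol\delta_k)|\le2\sqrt q\,2^{-k}\,\mathbb E\Delta_k,$$

and Lemma 3.3 applies. $\square$

**Lemma 3.5** *For $1\le k\le m$,*

$$|\Lambda_k-\mathbb E\tilde\gamma_k(Z_k)|\le\frac{51qT\sigma^2}{N^2}.$$

*Proof.* Let

$$e_{Rj}=|w_{Rj}-p_R\operatorname{bit}_j(\hat{\mathbf z}(R))|,\qquad e_k=\max_j\sum_{R\text{ of level }k}e_{Rj}.$$

Then $e_0=0$. Since $0\le w_{aj}\le p_a$, the deviations $w_{aj}-p_a\operatorname{bit}_j(\hat{\mathbf z}(R))$ have a common sign for all $a\in\mathrm{out}(R)$. Their absolute values therefore sum to $e_{Rj}$.

Call an arc from $R$ to $R'$ with label $\boldsymbol\delta$ *bad* if $\hat{\mathbf z}(R')\ne2\hat{\mathbf z}(R)+\boldsymbol\delta$. By (c), an arc $a$ contributes at most $|w'_{aj}-p_a\operatorname{bit}_j(\hat{\mathbf z}(R'))|$ to $e_{R'j}$. If $a$ is bad, this is at most $p_a$. If not, it is zero for a constant bit, and equals the absolute deviation above for a copied bit.

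The random path can enter level $k$ by a bad arc only if $\Delta_{k-1}>0$ or $\Delta_k>0$. Thus

$$e_k\le e_{k-1}+\mathbb P(\Delta_{k-1}>0)+\mathbb P(\Delta_k>0),$$

and Lemma 3.3 yields

$$e_k\le\frac{32\sigma^2}{N^2}\sum_{l=0}^k4^l\le\frac{43\cdot4^k\sigma^2}{N^2}.\tag{7}$$

Next, consider the flow in (d) for a pair $(R,\nu)$. The amount reaching the sink other than $\beta_{k\nu}(\hat{\mathbf z}(R))$ is $|t_{R\nu}-p_R\beta_{k\nu}(\hat{\mathbf z}(R))|$. All of it must use an arc whose label disagrees with the corresponding bit of $\hat{\mathbf z}(R)$. At a node reading bit $j$, that arc has capacity exactly $e_{Rj}$. Summing over the nodes and the classes, we have

$$\sum_{R\text{ of level }k}|t_{R\nu}-p_R\beta_{k\nu}(\hat{\mathbf z}(R))|\le Te_k.$$

Together with (4) and (7), this gives

$$|\Lambda_k-\mathbb E\tilde\gamma_k(\hat{\mathbf z}(R_k))|\le43qT\sigma^2/N^2.$$

Finally, replacing $\hat{\mathbf z}(R_k)$ with $Z_k$ changes the expectation by at most $(q4^{-k}/2)\,\mathbb P(\Delta_k>0)\le8q\sigma^2/N^2$. $\square$

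**Theorem 3.6** *Fix $q$. Suppose that $\varphi$ satisfies (2), and that an $m$-table of size $s$ is given. Then a $(2m+q+1)4^{-m}$-representation of $\varphi$ can be constructed in time polynomial in $m$, $s$ and $\kappa$. Its feasible set is bounded, and all entries of $\mathbf A$, $\mathbf B$ and $\mathbf b$ are $0$ or $\pm1$.*

*Proof.* The numbers $T$ and $N$ are polynomial in $m$, $s$ and $\kappa$, and hence so is the time needed to write down (a) – (d) and (6). By (a) and Lemma 3.2, the projection of $D$ is $C$, and $\psi\le\varphi+\varepsilon_m$.

For the reverse inequality, take any $(\mathbf x,\mathbf y)\in D$. Substituting Lemmas 3.4 and 3.5 into (6), and using (3) and (4), we obtain

$$\mathbf{dy}\ge\mathbb E\varphi(X_m)-(2m+1)4^{-m}-m\left(\frac{32\sqrt q}{N}+\frac{51qT}{N^2}\right)\sigma^2.$$

By (5), the last term subtracted is at most $\sigma^2/(2\kappa)$. Jensen's inequality for the convex function in (2) gives $\mathbb E\varphi(X_m)\ge\varphi(\mathbf x)+\sigma^2/(2\kappa)$. Therefore $\mathbf{dy}\ge\varphi(\mathbf x)-\varepsilon_m$. $\square$

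**Corollary 3.7** *Let $\varphi$ be strongly convex with a Lipschitz gradient on $C$. If $\varphi$ is log-space computable, or real-analytic on a neighborhood of $C$, then it has $\varepsilon$-representations of size $(\log(1/\varepsilon))^{O(1)}$ as $\varepsilon\to0$. In the first case, they can be constructed in time $(\log(1/\varepsilon))^{O(1)}$.*

*Proof.* Divide $\varphi$ by a power of two so that (2) holds, and take a sufficiently large $m=O(\log(1/\varepsilon))$. The first case follows at once from Theorem 3.6.

In the second case, divide $C$ into finitely many dyadic cubes, on each of which the Taylor series at the center converges geometrically. Polynomials of degree $O(m)$ with coefficients of $O(m)$ bits then achieve (3). They can be evaluated in logarithmic space from their coefficients. Fixing those coefficients in the resulting programs gives an $m$-table of size polynomial in $m$. $\square$

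## 4 Lower bound in the absence of curvature

We now show that ease of computation alone is not sufficient. The proof tests a nonnegative factorization [25] against a signed weight, as in the hyperplane separation bound [22]. The weight compares two scales of incidence between points and lines. The first lemma is a form of the classical smoothing estimate for the Radon transform. A related Fourier argument was used for sign matrices by Hatami, Hosseini and Lovett [10].

Let

$$U=[\tfrac12,\tfrac34]\times[0,\tfrac12],\qquad V=[0,\tfrac16]\times[\tfrac18,\tfrac14],\qquad\theta(\mathbf u,\mathbf v)=u_2-v_1u_1-v_2.$$

Let $\chi(t)$ be $-1$ for $|t|<1/2$, $1$ for $1/2\le|t|\le1$, and $0$ otherwise. Then

$$\int\chi=0,\qquad\int|\chi|=2,\qquad\int|t\chi(t)|\,dt=1,\qquad\int t^2\chi(t)\,dt=\tfrac12.\tag{8}$$

For $\rho>0$, put $W(\mathbf u,\mathbf v)=\rho^{-1}\chi(\theta(\mathbf u,\mathbf v)/\rho)$.

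**Lemma 4.1** *For bounded measurable functions $F:U\to\mathbb C$ and $G:V\to\mathbb C$,*

$$\left|\int_U\!\int_VW(\mathbf u,\mathbf v)F(\mathbf u)G(\mathbf v)\,d\mathbf v\,d\mathbf u\right|\le4\sqrt\rho\,\|F\|_{L^2}\|G\|_{L^2}.$$

*Proof.* Extend $F$ and $G$ by zero, and let $\hat F$ and $\hat G$ be their Fourier transforms in the second variable. By Parseval's identity, the integral equals

$$\int_{\mathbb R}\hat\chi(\rho\xi)\left(\iint e^{-2\pi i\xi u_1v_1}\hat F(u_1,-\xi)\hat G(v_1,\xi)\,du_1\,dv_1\right)d\xi.$$

For $\xi\ne0$, Plancherel's theorem in $u_1$ bounds the inner integral by

$$|\xi|^{-1/2}\|\hat F(\cdot,-\xi)\|_{L^2}\|\hat G(\cdot,\xi)\|_{L^2}.$$

By (8), we have $|\hat\chi(\xi)|\le\min\{2,2\pi|\xi|\}\le4|\xi|^{1/2}$. The Cauchy–Schwarz inequality in $\xi$ completes the proof. $\square$

**Lemma 4.2** *Let $P$ be a polyhedron defined by $r$ inequalities. For $\mathbf u\in U$ and $\mathbf v\in V$, let $\pi(\mathbf u)\in P$, let $\lambda(\mathbf u)\ge0$, and let $\ell_{\mathbf v}$ be an affine function nonnegative on $P$. Assume that these depend semialgebraically on $\mathbf u$ and $\mathbf v$. If $\eta>0$ and*

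$$|\lambda(\mathbf u)\ell_{\mathbf v}(\pi(\mathbf u))-\theta(\mathbf u,\mathbf v)^2|\le\eta\quad\text{on }U\times V,$$

*then $r+1\ge\eta^{-1/4}/300$.*

*Proof.* We may assume $\eta\le1/512$, since the claim is trivial otherwise. By the Farkas lemma, $\ell_{\mathbf v}$ is a nonnegative combination of the constant 1 and the $r$ slacks of $P$. Hence

$$K(\mathbf u,\mathbf v):=\lambda(\mathbf u)\ell_{\mathbf v}(\pi(\mathbf u))=\sum_{j=0}^rF_j(\mathbf u)G_j(\mathbf v),\qquad F_j,G_j\ge0.$$

Choosing the multipliers of least norm makes all factors semialgebraic, and thus measurable.

Let $\rho=\sqrt{8\eta}\le1/8$. Since $v_1u_1+v_2\in[1/8,3/8]$, the value of $\theta$ covers $[-\rho,\rho]$ as $u_2$ ranges over $[0,1/2]$. The other three variables range over a set of measure $1/192$. Integrating first in $u_2$ and using (8), we have

$$\iint WK\ge\frac1{192}\left(\frac{\rho^2}2-2\eta\right)=\frac{\rho^2}{768}.\tag{9}$$

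Wherever $W\ne0$, each product $F_jG_j$ is at most $\Gamma:=\rho^2+\eta=9\rho^2/8$. The individual factors may be large, so we replace them with factors of modulus at most one. The identity

$$e^{-|t|}=\int_{\mathbb R}\frac{e^{i\zeta t}}{\pi(1+\zeta^2)}\,d\zeta,$$

applied to $t=\log(F_jG_j/\Gamma)\le0$, shows that wherever $W\ne0$,

$$F_j(\mathbf u)G_j(\mathbf v)=\Gamma\int_{\mathbb R}F_j(\mathbf u)^{i\zeta}\,\big(G_j(\mathbf v)/\Gamma\big)^{i\zeta}\,\frac{d\zeta}{\pi(1+\zeta^2)}.$$

Here $0^{i\zeta}$ is read as $0$. The measure of $U\times V$ is $1/384$. Applying Lemma 4.1 for each $\zeta$, we obtain

$$\iint WF_jG_j\le\frac{4\Gamma\sqrt\rho}{\sqrt{384}}.$$

Comparison with (9) gives $r+1\ge\sqrt{384}/(3456\sqrt\rho)\ge\eta^{-1/4}/300$. $\square$

For $\mathbf x\in[0,1]^4$, define

$$\mathbf M(\mathbf x)=\begin{bmatrix}1&x_1&x_2\\x_1&x_3&x_4\\x_2&x_4&0\end{bmatrix},\qquad\varphi_0(\mathbf x)=\lambda_{\max}(-\mathbf M(\mathbf x)).$$

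The function $\varphi_0$ is convex and Lipschitz. In what follows, let $\bar{\mathbf u}=(1,u_1,u_2)^{\mathsf T}$ and $\bar{\mathbf v}=(v_2,v_1,-1)^{\mathsf T}$. On $U\times V$, these vectors satisfy

$$\bar{\mathbf u}^{\mathsf T}\bar{\mathbf v}=-\theta,\qquad\|\bar{\mathbf u}\|^2<2,\qquad\|\bar{\mathbf v}\|^2<3/2.$$

**Theorem 4.3** *For every $\varepsilon>0$, each $\varepsilon$-representation of $\varphi_0$ has size at least $\varepsilon^{-1/4}/400-1$.*

*Proof.* Let $(D,\mathbf d)$ be such a representation. Since $\mathbf{dy}+\varepsilon\ge\varphi_0(\mathbf x)$ on $D$, the affine function

$$\ell_{\mathbf v}(\mathbf x,\mathbf y)=(\mathbf{dy}+\varepsilon)\|\bar{\mathbf v}\|^2+\bar{\mathbf v}^{\mathsf T}\mathbf M(\mathbf x)\bar{\mathbf v}$$

is nonnegative on $D$. For $\mathbf u\in U$, let

$$\lambda=1-u_2^2,\qquad\mathbf x=(u_1,\ u_2,\ u_1^2-u_2^2,\ u_1u_2)/\lambda\in[0,1]^4.$$

Then $\mathbf M(\mathbf x)=(\bar{\mathbf u}\bar{\mathbf u}^{\mathsf T}-u_2^2\mathbf I)/\lambda$, and so $\varphi_0(\mathbf x)=u_2^2/\lambda$. Let $\pi(\mathbf u)=(\mathbf x,\mathbf y)$, where $\mathbf y$ is the vector of least norm attaining $\psi(\mathbf x)$. We have

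$$\lambda\,\ell_{\mathbf v}(\pi(\mathbf u))=\theta^2+\lambda\big(\psi(\mathbf x)-\varphi_0(\mathbf x)+\varepsilon\big)\|\bar{\mathbf v}\|^2.$$

The last term lies in $[0,3\varepsilon]$. Lemma 4.2 with $\eta=3\varepsilon$ proves the claim. $\square$

The same lemma applies to the semidefinite cone, and to an explicit polytope of dimension five.

**Corollary 4.4** *Let $Q$ be a linear image of a polyhedron defined by $r$ inequalities.*

*(i) Suppose that $Q$ is a set of symmetric $3\times3$ matrices and that, for some $\varepsilon>0$,*

$$\{\mathbf X\succeq0\mid\operatorname{tr}\mathbf X=1\}\subset Q\subset\{\mathbf X\mid\mathbf X\succeq-\varepsilon\mathbf I\}.$$

*Then $r\ge\varepsilon^{-1/4}/400-1$.*

*(ii) If $Q=\operatorname{conv}\{(i,j,i^2,ij,j^2)\mid i,j\in\{0,\dots,n\}\}$ with $n\ge1$, then $r\ge\sqrt n/300-1$.*

*Proof.* We specify points of $Q$ and affine functions nonnegative on $Q$. Lemma 4.2 is then applied to the least-norm preimages of the points and the pullbacks of the functions.

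For (i), take the point $\bar{\mathbf u}\bar{\mathbf u}^{\mathsf T}/\|\bar{\mathbf u}\|^2$, the weight $\lambda=\|\bar{\mathbf u}\|^2$, and the function $\bar{\mathbf v}^{\mathsf T}(\mathbf X+\varepsilon\mathbf I)\bar{\mathbf v}$. The error is at most $3\varepsilon$.

For (ii), round $nu_1$ and $nu_2$ independently and without bias to neighboring integers $i$ and $j$, and take the mean of $(i,j,i^2,ij,j^2)$. Let $\lambda=1$, and use the affine function whose value at $(i,j,i^2,ij,j^2)$ is $(j/n-v_1i/n-v_2)^2$. The error is the variance of $(j-v_1i)/n$, which is at most $n^{-2}$. $\square$

It also follows that $\kappa$ cannot be replaced with $\log\kappa$ in Theorem 3.6.

**Corollary 4.5** *Let $q=4$ and $\kappa=3\cdot4^j$ for an integer $j\ge0$. There is a function satisfying (2), with $m$-tables of size polynomial in $m+j$, all of whose $(1/\kappa)$-representations have size at least $\kappa^{1/8}/610-1$.*

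*Proof.* Let $\tau=2^{-j}$, and smooth $\varphi_0$ as in [20]:

$$\varphi_\tau(\mathbf x)=\max\left\{-\operatorname{tr}(\mathbf M(\mathbf x)\mathbf Y)-\frac\tau2\|\mathbf Y\|_F^2\ \Big|\ \mathbf Y\succeq0,\ \operatorname{tr}\mathbf Y=1\right\}+\frac\tau2\|\mathbf x\|^2.$$

Since $\|\mathbf M(\mathbf x)-\mathbf M(\mathbf x')\|_F^2\le2\|\mathbf x-\mathbf x'\|^2$, the maximum has a $(2/\tau)$-Lipschitz gradient. Thus $\varphi=\tau\varphi_\tau/3$ satisfies (2) with $\kappa=3/\tau^2$. Moreover, $|\varphi_\tau-\varphi_0|\le2\tau$ on $C$. Multiplying the cost of a $(1/\kappa)$-representation of $\varphi$ by $3/\tau$ therefore gives a $3\tau$-representation of $\varphi_0$. The size bound follows from Theorem 4.3.

The maximizing $\mathbf Y$ can be taken diagonal in an eigenbasis of $\mathbf M(\mathbf x)$. The maximum is therefore a 1-Lipschitz function of the three eigenvalues, computed by a bounded number of arithmetic operations and comparisons. Roots of rational polynomials of fixed degree can be approximated in logarithmic space, with the number of digits given in unary [16]. This provides the tables. $\square$

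## 5 Simplicial algorithm on the new polytope

Let us return to problem (1) with $f(\mathbf x)=\|\mathbf x\|^2$. It has the form of the test problems in [18]: a convex quadratic in $q$ variables plus a linear term. By Theorem 3.6, small instances of this form reproduce any smooth function that has a small table, whether or not it is convex.

**Corollary 5.1** *Let $h:C\to\mathbb R$ have a 1-Lipschitz gradient and a given $m$-table of size $s$. In time polynomial in $m$ and $s$, one can construct a polytope $D$ and a vector $\mathbf d$ such that*

$$\left|\max\{\|\mathbf x\|^2-\mathbf{dy}\mid(\mathbf x,\mathbf y)\in D\}-h(\mathbf x)\right|\le4\varepsilon_m$$

*for every $\mathbf x\in C$, the maximum being taken over $\mathbf y$.*

*Proof.* The function $\|\mathbf x\|^2/2-h(\mathbf x)$ is convex. Hence $(\|\mathbf x\|^2-h(\mathbf x))/4$ satisfies (2) with $\kappa=4$. Apply Theorem 3.6 to it and multiply the cost by four. $\square$

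The effect of weakening the upper bound to that of $\mathrm P'(S)$ was assessed only experimentally in [18]. We can now compare $\mathrm P'(S)$, in the worst case, with every other way of using the constraints. The exponent in part (i) below is that of Vavasis [24]. The partition used there is uniform, and we do not rely on the extended $\omega$-subdivision rule. Part (ii) packs many Boolean variables into few nonlinear ones, as the NP-hardness proof of [21] does.

The *strong exponential time hypothesis* [15] asserts that, for every $\eta>0$, there is a $k$ such that $k$-SAT on $n$ variables cannot be decided deterministically in time $O(2^{(1-\eta)n})$.

**Theorem 5.2** *Fix $q\ge1$. Consider rational instances of (1) with $f(\mathbf x)=\|\mathbf x\|^2$ and $D$ bounded, and let $0<\varepsilon\le1$.*

*(i) An $\varepsilon$-optimal solution can be found by solving $O(\varepsilon^{-q/2})$ problems $\mathrm P'(S)$.*

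*(ii) Under the strong exponential time hypothesis, there is no $\eta\in(0,1)$ for which a deterministic algorithm always finds an $\varepsilon$-optimal solution in time $\varepsilon^{-(1-\eta)q/2}$ times a polynomial in the encoding length.*

*Proof.* (i) Let $J=\lceil\sqrt{q/(4\varepsilon)}\,\rceil$. Divide $C$ into $J^q$ equal cubes, and each cube into $q!$ simplices spanned by its corners. For a simplex in the cube with center $\mathbf c$, we have

$$g(\mathbf x)=\|\mathbf x\|^2-\|\mathbf x-\mathbf c\|^2+\frac q{4J^2}\le f(\mathbf x)+\varepsilon\qquad\text{for all }\mathbf x\in\mathbb R^q.$$

Let $(\mathbf x^*,\mathbf y^*)$ be optimal for (1), let $S$ contain $\mathbf x^*$, and let $(\mathbf x',\mathbf y')$ solve $\mathrm P'(S)$. Then

$$f(\mathbf x')-\mathbf{dy}'+\varepsilon\ge g(\mathbf x')-\mathbf{dy}'\ge g(\mathbf x^*)-\mathbf{dy}^*\ge f(\mathbf x^*)-\mathbf{dy}^*.$$

Thus the best of the $q!J^q$ solutions is $\varepsilon$-optimal.

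(ii) Take a $k$-SAT formula on $n=ql$ variables, adding fewer than $q$ unused variables if necessary. Identify its assignments with the $2^n$ dyadic subcubes of $C$ of side $2^{-l}$. On a subcube whose assignment satisfies the formula, let

$$h(\mathbf x)=c\,4^{-l}\prod_{i=1}^qt_i^2(1-t_i)^2,$$

where $t_i$ is the fractional part of $2^lx_i$. On the other subcubes, let $h=0$. Both $h$ and $\nabla h$ vanish on the boundaries of the subcubes. Hence $\nabla h$ is 1-Lipschitz if $c$ is a sufficiently small power of two, depending only on $q$. The maximum of $h$ is $h^*=c\,16^{-q}4^{-l}$ if the formula is satisfiable, and zero otherwise.

Let $m=2l$. Given the formula, $h$ can be evaluated on the grid in logarithmic space, so an $m$-table can be constructed in polynomial time. For large $l$, we have $4\varepsilon_m\le h^*/4$. Apply Corollary 5.1, and set $\varepsilon=h^*/4$. An $\varepsilon$-optimal solution has value at least $h^*/2$ if the formula is satisfiable, and at most $h^*/4$ otherwise.

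An algorithm as in (ii) would thus decide the formula in time $2^{(1-\eta)n}n^{O(1)}$, with the same $\eta$ for every $k$. This contradicts the hypothesis. $\square$

## 6 Concluding remarks

We have shown that a fixed polytope of polylogarithmic size can express any well-conditioned, log-space computable convex function of a fixed number of variables. Such functions can therefore be handled by the bounding problem $\mathrm P'(S)$ without adding cutting planes. A single $3\times3$ semidefinite constraint, in contrast, can require a power of $1/\varepsilon$.

Three questions remain.

1. A representation with polynomial encoding length allows $\varphi$ to be evaluated by linear programming, and hence by circuits of polynomial size. Some computational assumption is thus necessary in Theorem 3.6. We do not know whether branching programs can be replaced with general circuits.
2. We do not know whether assumption (2) can be weakened to convexity and Lipschitz continuity when $q\le3$.
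3. We have not determined whether the exponent $1/4$ in Theorem 4.3 is sharp.

The polynomials in Theorem 3.6 are large, and we have made no numerical tests. Whether a smaller version of the construction is useful in practice has still to be examined.
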